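# Tight Sequential Risk Control after a Conformal Quantile: The Logarithmic Price of a Single Data Split

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential Conformal Risk Control (SeqCRC) calibrates the confidence threshold of an object detector, and then a dependent second parameter, on the same $n$ images. Its expected risk is below the target but, unlike that of one-step risk control, it is not guaranteed to be within $O(1/n)$ of it. We determine the worst-case cost of such tightness, up to constants and for large $n$. We assume i.i.d. data, a binary confidence loss, no ties, and a second loss that falls from one to zero. Suppose that the confidence threshold is the usual conformal quantile and that each image has at most $M\ge2$ thresholds at which its second loss changes. Then the smallest variance of the realized risk among tight procedures has order $\min\{M\sqrt{\log n},\log n\}/n$, whereas data splitting gives $1/n$. The lower bound covers all randomized procedures and jointly monotone losses. It is attained by a debiased method that needs no monotonicity in the confidence threshold. For unbounded $M$ and arbitrary first steps, we also find the full trade-off between tightness, variance and first-step efficiency.

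## I. Introduction

Object detectors are calibrated in sequence. A confidence threshold first selects the predicted boxes, and a margin or a label set is then calibrated for the selected ones. Conformal Risk Control (CRC) [2] handles each step if each has its own data. Andéol, Mossina, Mazoyer and Gerchinovitz [1] showed that one calibration set is enough for a finite-sample guarantee. Their SeqCRC method deploys the conformal confidence threshold, but calibrates the second step at a slightly smaller, "optimistic" value.

One-step CRC offers more than validity. Without ties, its expected risk is within $2/(n+1)$ of the target, and the risk realized for a given calibration set has variance $O(1/n)$. We ask whether SeqCRC can be improved to have both properties. It cannot, and we determine how close one can get.

All our rates are worst-case and hold for large $n$. Under the assumptions of Section II (i.i.d. data, a binary confidence loss, no ties, a normalized second loss), our contributions are the following.

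1. In Section III-A, we show that SeqCRC can leave $\Omega(\min\{1,M/\sqrt n\})$ of its risk budget unused. Here $M$ plays the role of the number of boxes per image.
2. In Section III-B, we construct a randomized second step that keeps the same confidence threshold, is valid, and leaves only $O(1/n)$ unused. Its variance is $O(\min\{M\sqrt{\log n},\log n\}/n)$.
3. In Section III-C, we show that this variance is optimal for $M\ge2$, and we find the optimal variance for every slack from order $1/n$ to $1/\sqrt n$. For unbounded $M$, we extend the result to arbitrary first steps.
4. In Section IV, we realize the hard instances with the detection losses of [1].

Thus, for tight risk control with unbounded $M$, a sample that has already produced a conformal quantile is worth $\Theta(n/\log n)$ fresh points. The proofs are in the appendices.

### A. Related Works

*Sequential risk control.* Xu et al. [3] give a two-stage guarantee that is either asymptotic or based on two splits. MultiRisk [4] achieves $O(1/n)$ slack on one split, for losses built by thresholding a cascade of fixed scores. Yang et al. [5] also obtain exact reuse for fixed scores, and show that rank-based calibration can fail when scores are refitted. In detection, the second score of an image varies with the first threshold through the matching, so it is not fixed. This variation drives our lower bound.

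*Reuse and non-monotone losses.* Zeng et al. [6] bound the bias caused by tuning on calibration data, and Zwart [7] describes the dependence created by reusing a conformal quantile. For non-monotone losses, Angelopoulos [8] gives stability-based guarantees, and Aldirawi et al. [9] give upper and lower bounds on finite grids. Bai and Ramdas [10] recover unused budget in CRC through leave-one-out accounting. To our knowledge, no earlier work bounds the variance of all tight sequential procedures from below, or attains $O(1/n)$ slack with vanishing variance in our setting while keeping the full-sample threshold.

*Origins of the tools.* That reducing bias can force a large variance is known in estimation theory [11], [12]. We borrow the use of the three-lines theorem from work on population recovery [13], and Lemma 1 follows the information-inequality method of Hodges and Lehmann [14]. Our correction is a discrete analogue of Stein's formula [15], and the smoothing of jumps in that formula appears in [16]. Randomizing a first step to help a second one comes from selective inference [17]. Proposition 2 encodes a sample in the digits of one number, a familiar device in adaptive data analysis (see [18] for that field).

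## II. Setting: Two Steps on One Calibration Set

### A. Problem Setup

We write $s\in[0,1]$ for the confidence parameter $\lambda^{\rm cnf}$ of [1], and $t\in[0,1]$ for the localization or classification parameter. Their target levels are $\beta$ and $\alpha$, with $0<\beta<\alpha<1$ fixed. Image $i$ is represented by its loss functions $L_i^{\rm cnf}(s)$ and $L_i(s,t)$. We set $N=n+1$ and give index $N$ to the test image.

**Assumption 1.** The pairs $(L_i^{\rm cnf},L_i)$, $1\le i\le N$, are i.i.d.

**Assumption 2.**

- (a) $L_i^{\rm cnf}(s)=\mathbf 1\{S_i>s\}$, where $S_i\in[0,1]$ has a continuous distribution function $F$.
- (b) For each $s$, the function $L_i(s,\cdot)$ is non-increasing and right-continuous, with $L_i(s,0)=1$ and $L_i(s,1)=0$. For each fixed $(s,t)$, it almost surely has no jump at $t$.
- (c) The map $s\mapsto L_i(s,\cdot)$ is a right-continuous step function with at most $M$ jumps. The value $M=\infty$ allows any finite number.

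The box-count-threshold loss of [1] has the form (a). A detector that outputs at most $M$ boxes satisfies (c).

Let $\mathcal P_M$ be the class of laws satisfying Assumption 2. Let $\mathcal P_M^\downarrow$ be the subclass in which $L_i$ is also non-increasing in $s$, as SeqCRC requires.

Throughout, $c$ and $C$ are positive constants that depend only on $(\alpha,\beta)$, and $\asymp$ is equality up to such constants. We assume $n\ge n_0(\alpha,\beta)$ and the measurability of all losses and procedures. For a sequence $y$, we write $\nabla y_j=y_{j+1}-y_j$.

### B. Three Criteria

A *procedure* maps the $n$ calibration pairs, and possibly independent randomness, to $(\hat s,\hat t)$. Let $R^{\rm cnf}(s)=\mathbb E L_1^{\rm cnf}(s)$ and $R(s,t)=\mathbb EL_1(s,t)$. The *realized risk* is $\rho=R(\hat s,\hat t)$. We evaluate a procedure on a class $\mathcal P$ as follows.

- It is **$\varepsilon$-tight** if $\alpha-\varepsilon\le\mathbb E\rho\le\alpha$ under every law in $\mathcal P$.
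- Its **fluctuation** is $V=\sup_{\mathcal P}\mathbb E(\rho-\alpha)^2$. For an $\varepsilon$-tight procedure, this is within $\varepsilon^2$ of the worst-case variance of $\rho$.
- It is **$\eta$-efficient** if, under every law in $\mathcal P$,
$$\mathbb ER^{\rm cnf}(\hat s)\le\beta\quad\text{and}\quad\mathbb E\big(R^{\rm cnf}(\hat s)-\beta\big)^2\le(1+\eta)\frac{\beta(1-\beta)}n .$$

## III. The Price of a Single Split

### A. Background: CRC and SeqCRC

**Theorem 1** (Theorems 1 and 2 in [2]). *Fix $s$ and let $\hat t=\inf\{t:\sum_{i\le n}L_i(s,t)+1\le N\alpha\}$. Under Assumptions 1 and 2(b),*
$$\alpha-2/N\le\mathbb EL_N(s,\hat t)\le\alpha .$$

Let $k=\lceil N(1-\beta)\rceil$. Under Assumption 2, SeqCRC outputs the conformal quantile $\hat s=S_{(k)}$ and computes $\hat t$ as in Theorem 1 at $s=S_{(k-1)}$. It satisfies $\mathbb E\rho\le\alpha$ on $\mathcal P^\downarrow_\infty$ [1, Theorem 2].

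Since $R^{\rm cnf}(S_{(k)})\sim\mathrm{Beta}(N-k,k)$, this first step is $(C/n)$-efficient. The second step is far less accurate.

**Proposition 1.** *For each $1\le M\le\infty$, there is a law in $\mathcal P_M^\downarrow$ under which SeqCRC has*
$$\alpha-\mathbb E\rho\ge c\min\{1,M/\sqrt n\}\quad\text{and}\quad\mathbb E(\rho-\alpha)^2\ge c\min\{1,M/\sqrt n\}.$$

*Proof.* See Appendix C.

By comparison, running CRC on two separate halves gives slack $O(1/n)$ by Theorem 1, and $V=O(1/n)$ by inequality (18) below. It roughly doubles the mean squared error of the first step.

### B. A Debiased Second Step

*1) Source of the bias.* Sort all $N$ images by $S_i$, and let each in turn be the test image. The lowest $k$ images receive the $(k+1)$-th value as their threshold, and the others receive the $k$-th. Calibrating directly at $\hat s$ therefore adds up two shares of the loss taken at different thresholds. Its bias is a discrete derivative of the share carried by images below the threshold. We estimate this derivative with a low-pass filter and subtract it from the level.

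*2) Notation.* Fix an even, real Schwartz function $\chi$ whose Fourier transform $\int\chi(y)e^{-\mathrm i y\xi}dy$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For a bandwidth $1\le x\le n^{1/10}$ and a slack $\varepsilon\le n^{-1/2}$, set
$$\omega=\frac x{\sqrt n},\qquad \mu=\frac{\min\{x,M\}}{\sqrt n},\qquad\alpha'=\alpha-\frac\varepsilon2,\qquad W=\lfloor n^{2/3}\rfloor .$$
The filter is
$$w_v=\omega\chi(\omega v)\mathbf 1\{|v|\le W\},\qquad (Hy)_j=\sum_{v\in\mathbb Z}w_v\nabla y_{j+v}.$$

Let $\zeta$ be uniform on $[-\mu,\mu]$ and independent of the data. For a sample $D$ of size $n$ or $N$, define
$$t_D(s,a)=\inf\Big\{t:\sum_{i\in D}L_i(s,t)\le Na\Big\},$$
$$\bar L_i^D(s,a)=\mathbb E_\zeta L_i\big(s,t_D(s,a+\zeta)\big),\qquad\Phi_D(s,a)=\frac1N\sum_{i\in D:\,S_i<s}\bar L_i^D(s,a).$$
Starting from $h^0=0$, iterate
$$\phi_j^r=\Phi_D\big(S_{(j)},\alpha'-h_j^r\big),\qquad h^{r+1}=H\phi^r. \tag{1}$$
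Only ranks $j=k+O(W)$ are needed, and we call them *central*.

*3) The method.* Let $D$ be the calibration set.

**Step 1:** Set $\hat\jmath=k$ and $\hat s=S_{(\hat\jmath)}$.

**Step 2:** Set $\hat t=t_D\big(\hat s,\ \alpha'-h^3_{\hat\jmath}+\zeta\big)$.

The *random-rank variant* uses $\hat\jmath=k+\Lambda$ instead. Here $\Lambda$ is independent of everything else, with law $q_v\propto\chi(\omega v/4)^2\mathbf 1\{|v|\le W\}$.

### C. Theoretical Analysis

Let $C_0=C_0(\alpha,\beta)$ be a sufficiently large constant. For a slack $\varepsilon$, put
$$\ell=1+\log\frac1{n\varepsilon^2}.$$
We first keep the confidence threshold of SeqCRC and optimize the second step.

**Theorem 2.** *Let Assumption 1 hold, $2\le M\le\infty$ and $C_0/n\le\varepsilon\le n^{-1/2}$. On either $\mathcal P_M$ or $\mathcal P_M^\downarrow$, the infimum of $V$ over all $\varepsilon$-tight procedures with $\hat s=S_{(k)}$ satisfies*
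$$\inf V\asymp\frac{\sqrt\ell\,\min\{M,\sqrt\ell\}}{n}.$$
*The method of Section III-B attains this rate with $x\asymp\sqrt\ell$.*

We next let the procedure choose both parameters freely.

**Theorem 3.** *Let Assumption 1 hold, $C_0/n\le\varepsilon\le n^{-1/2}$ and $C_0/n\le\eta\le1$. On either $\mathcal P_\infty$ or $\mathcal P_\infty^\downarrow$, the infimum of $V$ over all $\varepsilon$-tight, $\eta$-efficient procedures satisfies*
$$\inf V\asymp\frac{\min\{1/\eta,\ \ell\}}n .$$
*This rate is attained by the method of Section III-B or by its random-rank variant.*

*Proof.* For both theorems, Appendix A proves the lower bound on $\mathcal P_M^\downarrow$, and Appendix B proves the upper bound on $\mathcal P_M$.

Theorem 3 has the following immediate consequence.

**Corollary 1.** *On $\mathcal P_\infty^\downarrow$, a sequence of procedures can have any two of the properties $\eta\to0$, $\varepsilon=o(n^{-1/2})$ and $V=O(1/n)$, but not all three.*

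We close this section with comments on the assumptions.

**On monotonicity.** The rates agree on $\mathcal P_M$ and $\mathcal P_M^\downarrow$. Monotonicity in $s$, which [1] enforces by replacing losses with upper envelopes, therefore does not improve the optimal rates here.

**On the endpoints.** Tightness needs some condition like $L_i(s,0)=1$, since the budget must be reachable. It holds if $t=0$ gives an empty prediction set. The condition $L_i(s,1)=0$ for all $s$ is stronger than its counterpart in [1]. With a non-injective matching, it holds if one box is always kept and $t=1$ gives the full prediction set.

**On the binary confidence loss.** Without Assumption 2(a), there is no comparable upper bound, because the first threshold can exhaust the calibration set.

**Proposition 2.** *Let $\hat s=\inf\{s:\sum_{i\le n}L_i^{\rm cnf}(s)+1\le N\beta\}$. For every rule $\hat t$ and every $\delta>0$, there is an i.i.d. law under which $\mathbb P(\delta<\rho<1-\delta)\le\delta$. Its confidence loss is continuous, non-increasing and $[0,1]$-valued. Its second loss is non-increasing in both parameters and satisfies Assumption 2(b)–(c) with $M=\infty$.*

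*Proof.* See Appendix C.

## IV. Hard Instances from Object Detectors

The hard laws in Proposition 1 and Theorems 2–3 have losses $\mathbf 1\{S>s\}$ and $\mathbf 1\{T(s)>t\}$. Here $T:[0,1]\to(0,1)$ is a non-increasing, right-continuous step function with jumps at $s_1<\dots<s_J$. Every such pair comes from an image with $2J+3$ predicted boxes.

To see this, cut a thin vertical rectangle into $J+2$ stacked ground-truth boxes, and put $s_0=0$. All predictions are horizontal translates of the whole rectangle:

- for $0\le r\le J$, one translate by $T(s_r)$, with confidence $1-s_r$;
- $J+2$ further translates by $2,3,\dots$, each with confidence $1-S$.

If the rectangle is thin enough, the predictions are disjoint and survive non-maximum suppression. A box is kept when its confidence is at least $1-s$. At least $J+2$ boxes are therefore kept exactly when $s\ge S$, so the box-count-threshold loss is $\mathbf 1\{S>s\}$.

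The signed Hausdorff matching of [1] sends every true box to the nearest kept translate, at distance $T(s)$. With additive margin $t$, the box-wise recall loss is $\mathbf 1\{T(s)>t\}$.

In particular, the lower bound of order $\sqrt{\log n}/n$ at slack $C_0/n$ already holds for detectors with seven boxes per image.

## V. Conclusion & Future Works

Under Assumptions 1–2, the second step of SeqCRC can be replaced by one that is as tight as CRC, up to a constant, without changing the confidence threshold. The unavoidable cost is a factor $\min\{M\sqrt{\log n},\log n\}$ in the variance of the realized risk. Giving up a constant fraction of first-step efficiency removes this factor.

The hard laws depend on $n$, the constants are not optimized, and we have not evaluated the method empirically. Sharp constants, a deterministic optimal method, and the version of Theorem 3 for finite $M$ remain open.

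## Appendix A. Proofs of the Lower Bounds

For $p\in(0,1)$, define a law $P_p$ as follows. Draw $B\sim\mathrm{Bernoulli}(p)$. Draw $S$ uniformly on $(1-\beta,1)$ if $B=1$, and uniformly on $(0,1-\beta)$ otherwise. Let $U$ be an independent uniform variable on $(0,1)$. The second loss will be a function of $(S,U)$ that does not depend on $p$. Write
$$K=\sum_{i\le n}B_i,\qquad\hat p=\hat s-1+2\beta,\qquad I=[\beta,\ \beta+n^{-1/3}].$$

### A. An efficient first step nearly determines $K$

**Lemma 1.** *If a procedure is $\eta$-efficient on $\{P_p\}$ with $\eta\le1$, then some $p\in I$ satisfies*
$$\mathbb E_p(\hat p-K/n)^2\le C(\eta+n^{-1/6})/n .$$

*Proof.* For $p\in I$, the density $f_p$ of $S$ is $1+O(n^{-1/3})$, and $R^{\rm cnf}(s)=p-(s-1+\beta)f_p(s)$. Therefore
$$\hat p-p=\frac{\beta-R^{\rm cnf}(\hat s)}{f_p(\hat s)}+O(n^{-2/3}).$$
With $\sigma^2=p(1-p)$, efficiency gives $\mathbb E_p(\hat p-p)^2\le(1+\eta+Cn^{-1/6})\sigma^2/n$.

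The polynomial $Q(p)=\mathbb E_p\hat p$ thus satisfies $|Q(p)-p|\le Cn^{-1/2}$ on $I$. By the mean value theorem, $Q'(p)\ge1-Cn^{-1/6}$ for some $p\in I$. Differentiating the likelihood gives $\mathrm{Cov}_p(\hat p,K)=\sigma^2Q'(p)$. At this $p$,
$$\mathbb E_p(\hat p-K/n)^2=\mathbb E_p(\hat p-p)^2+\frac{\sigma^2}n\big(1-2Q'(p)\big)\le(\eta+Cn^{-1/6})\frac{\sigma^2}n.\qquad\square$$

### B. Lower bounds in Theorems 2 and 3

**Step 1: every procedure has $V\ge c/n$.** Take $L(s,t)=\mathbf 1\{T>t\}$, with $T$ independent of a uniform $S$. Let $T$ have density either $1$ or $1+n^{-1/2}(2t-1)$ on $(0,1)$. The two risks are $1-t$ and $1-t+n^{-1/2}t(1-t)$. For every $t$, their squared distances to $\alpha$ sum to at least $c/n$.

The two sample laws have Kullback–Leibler divergence at most $1/3$, hence total variation distance at most $1/2$. Integrating against the minimum of their densities gives the claim.

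**Step 2: the hard family.** Fix $x$ with $1\le x^2\le\ell/20$, a value $m\in\{1,2,\dots,\infty\}$, and $p_*\in I$. Put
$$\omega=x/\sqrt n,\qquad\kappa=\min\{1,m/x\},\qquad\gamma=\min\{\alpha,1-\alpha\}/3,$$
$$y(s)=\omega n(s-1+2\beta-p_*),\qquad g(s)=\mathbf 1\Big\{y(s)\in\bigcup_{r\in\mathbb Z,\ |r|<m}[2\pi r-1,\,2\pi r+1)\Big\}.$$
Let $J(s)$ count the jumps of $g$ in $(0,s]$, and let $J=J(1)\le4m-2$. Define
$$T(s)=\frac{U+\gamma Bg(s)+J-J(s)}{J+2},\qquad L(s,t)=\mathbf 1\{T(s)>t\}.$$
The numerator decreases at every jump, so $P_p\in\mathcal P^\downarrow_{4m-2}$ for all $p$.

Let $\rho_b$ be the realized risk conditional on $B_N=b$, so that $\rho=(1-p)\rho_0+p\rho_1$. Each $\rho_b$ is the truncation to $[0,1]$ of $a+\gamma b\,g(\hat s)$, for a common value $a$.

If $|\rho-\alpha|\le\gamma$, no truncation occurs and $\rho_1-\rho_0=\gamma g(\hat s)$. Otherwise, $|\rho_1-\rho_0-\gamma g(\hat s)|\le\gamma<|\rho-\alpha|$. Since $\rho_1=\rho+(1-p)(\rho_1-\rho_0)$, in both cases
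$$\big|\rho_1-\alpha-(1-p)\gamma g(\hat s)\big|\le2|\rho-\alpha| . \tag{2}$$

We aim to prove $V\ge c\,\omega^2\kappa$, so we may assume $V\le\omega^2$.

**Step 3: tightness controls Fourier coefficients.** Let $\Delta=L_N(\hat s,\hat t)-\alpha$ and $K^*=K+B_N$. The function
$$f(z)=\frac{2^N\,\mathbb E_{1/2}[e^{zK^*}\Delta]}{(1+e^z)^N}$$
is analytic for $|\operatorname{Im}z|<\pi$. With $\theta=\log\frac p{1-p}$, a change of measure gives
$$f(\theta+\mathrm i\xi)=\frac{\mathbb E_p[e^{\mathrm i\xi K^*}\Delta]}{(1-p+pe^{\mathrm i\xi})^N}.$$

The denominator has modulus between $\cos^N(\xi/2)$ and $1$. The numerator has modulus at most $\sqrt V+|\xi|$, because $|e^{\mathrm i\xi K^*}-e^{\mathrm i\xi K}|\le|\xi|$ and $\mathbb E_p[e^{\mathrm i\xi K}\Delta]=\mathbb E_p[e^{\mathrm i\xi K}(\rho-\alpha)]$.

Thus $f$ is bounded on the strip $0\le\operatorname{Im}z\le4\omega$. On the lower edge, tightness gives $|f|\le\varepsilon\le\omega$. On the upper edge, $|f|\le5\omega\cos^{-N}(2\omega)\le5\omega e^{8x^2}$.

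Hadamard's three-lines theorem states that, for a bounded analytic function on a strip, $\log\sup_\theta|f(\theta+\mathrm i\xi)|$ is convex in $\xi$. Using conjugation for negative $\xi$, we obtain, for all $p$ and all $|\xi|\le2\omega$,
$$\big|\mathbb E_p[e^{\mathrm i\xi K^*}\Delta]\big|\le\sqrt{5\varepsilon\omega}\,e^{4x^2}\le3\sqrt{x/n}\;e^{-x^2}. \tag{3}$$
The last inequality uses $\varepsilon=n^{-1/2}e^{(1-\ell)/2}$ and $\ell\ge20x^2$.

**Step 4: a localized test function.** From now on $p\in I$, with $p=p_*$ if $m<\infty$. By Stirling's formula, $P_p(K=j)\le C/\sqrt n$ for all $j$, and $P_p(K=j)\ge c/\sqrt n$ when $|j-np|\le20\sqrt n$. Define
$$\Psi(y)=\sin y\cdot\frac{\sin(y/20m)}{y/20m},\qquad\psi(j)=\Psi\big(\omega(j-np_*)\big),$$
where the fraction is $1$ if $m=\infty$.

The function $\Psi$ is the Fourier transform of a measure on $[-2,2]$ with total variation at most $1$. Hence $|\Psi''|\le4$, and the bound (3) also applies to $|\mathbb E_p[\psi(K^*)\Delta]|$. Summing $\Psi(y)^2\le\min\{1,(20m/y)^2\}$ over a lattice of spacing $\omega$ gives
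$$\mathbb E_p\psi(K)^2+\mathbb E_p\psi(K+1)^2\le C\kappa .$$

Conditioning on $B_N$ yields
$$\mathbb E_p[\psi(K^*)\Delta]=\mathbb E_p[\psi(K)(\rho-\alpha)]+p\,\mathbb E_p[\nabla\psi(K)(\rho_1-\alpha)].$$
By (2), (3) and the Cauchy–Schwarz inequality,
$$p(1-p)\gamma\;\mathbb E_p[g(\hat s)\nabla\psi(K)]\le3\sqrt{x/n}\;e^{-x^2}+C\sqrt{\kappa V}. \tag{4}$$

**Step 5: the left side of (4) is large.** Let $Y=\omega(K-np_*)$ and $d=\mathbb E_p|y(\hat s)-Y|$. On the intervals defining $g$, the fraction in $\Psi$ is at least $0.98$, and its derivative is at most $0.05$ in modulus. So $\Psi'\ge0.98\cos1-0.05\ge2/5$ there. Since $|\Psi''|\le4$,
$$\mathbb E_p[g(\hat s)\nabla\psi(K)]\ge\omega\Big(\tfrac25P_p\big(g(\hat s)=1\big)-4d-4\omega\Big).$$

At least $\min\{m,x\}$ of the intervals $[2\pi r-\frac12,2\pi r+\frac12)$ with $|r|<m$ lie within $20x$ of $\mathbb E_pY$. Each contains at least $1/(2\omega)$ possible values of $Y$. So $Y$ falls in their union with probability at least $c\kappa$, and Markov's inequality gives $P_p(g(\hat s)=1)\ge c\kappa-2d$.

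Consequently, there is a constant $c_1>0$ such that, if
$$d+\omega\le c_1\kappa, \tag{5}$$
the left side of (4) is at least $c\,\omega\kappa$. Because $\omega\kappa\ge n^{-1/2}$, the first term on the right of (4) is at most half of this once $x\ge x_0(\alpha,\beta)$. We conclude that (5) and $x\ge x_0$ imply
$$V\ge c\,\omega^2\kappa=c\,\frac{x\min\{x,m\}}n. \tag{6}$$

**Step 6: choice of parameters.** At the value of $p$ given by Lemma 1, we have $d\le Cx(\eta+n^{-1/6})^{1/2}$.

For Theorem 2, take $x^2=\ell/20$ and $m=\lfloor(M+2)/4\rfloor\ge M/5$. The threshold $S_{(k)}$ does not depend on the second loss. We can therefore obtain $p$ from Lemma 1 first, with $\eta=C/n$, and then set $p_*=p$. Since $d\le Cxn^{-1/12}$, $\kappa\ge1/x$ and $x^2\le\log n$, condition (5) holds.

For Theorem 3, take $m=\infty$, $p_*=\beta$ and $x^2=\min\{\ell/20,c_2/\eta\}$. Obtain $p$ by applying Lemma 1 to this family. Now $\kappa=1$, and (5) holds if the constant $c_2$ is small enough.

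In both cases, (6) gives the claimed bound if $x\ge x_0$, and Step 1 gives it otherwise. $\square$

## Appendix B. Proofs of the Upper Bounds

### A. Properties of the filter

Let $\hat w(\xi)=\sum_vw_ve^{-\mathrm iv\xi}$. We use the following bounds:
$$\sum_v(1+\omega|v|)\,|\nabla^rw_v|\le C\omega^r\qquad(r=0,1,2), \tag{7}$$
$$\sup_{|\xi|\le\omega}|1-\hat w(\xi)|\le n^{-2},\qquad\|q-q*w\|_1\le n^{-2},\qquad\mathbb E\Lambda^2\le C\omega^{-2}. \tag{8}$$

To check them, first omit the truncation at $W$. The moment bounds then follow from the rapid decay of $\chi$ and its derivatives. By Poisson summation, $\hat w=1$ on $[-\omega,\omega]$ and $\hat q=0$ on the rest of $[-\pi,\pi]$, so $q*w=q$. Since $\omega W\ge n^{1/6}/2$, the truncation causes errors smaller than any power of $1/n$.

By (7), $|Hy|\le C\omega\|y\|_\infty$, so every level used by the method is $\alpha+o(1)$. Note also that $1/n\le\omega^2$ and $\omega^3\le n^{-6/5}$.

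### B. Upper bounds in Theorems 2 and 3

The constants below do not depend on $x$, $\varepsilon$ or $M$.

**Step 1: stability.** Almost surely, whenever $s$ is one of the $S_i$, no two functions $L_i(s,\cdot)$ jump at the same point. Indeed, at least one of the two images is not the one defining $s$. Condition on all the other images, and apply Assumption 2(b) at countably many points. It follows that
$$Na-1\le\sum_{i\in D}L_i\big(s,t_D(s,a)\big)\le Na. \tag{9}$$

Compare two triples $(D,s,a)$ and $(D',s',a')$. Call an image *unchanged* if it belongs to both samples, has $L_i(s,\cdot)=L_i(s',\cdot)$, and has $\mathbf 1\{S_i<s\}=\mathbf 1\{S_i<s'\}$. Suppose that each sample has at most $\nu$ other images.

Between the two second thresholds, the losses of all unchanged images move in the same direction. By (9), their absolute changes sum to at most $N|a-a'|+\nu+1$. Applying this for each value of $\zeta$ gives
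$$|\Phi_D(s,a)-\Phi_{D'}(s',a')|\le|a-a'|+\frac{2\nu+1}N. \tag{10}$$
In particular, the iteration (1) contracts:
$$|h^{r+1}-h^r|\le C\omega^{r+1}\quad(r=0,1,2),\qquad|\phi^3-\phi^2|\le C/n. \tag{11}$$

Next compare $S_{(j)}$ and $S_{(j+1)}$ for a central $j$. A jump of image $i$ at location $b$ lies in $(S_{(j)},S_{(j+1)}]$ only if $j-1$ or $j$ of the other images have $S<b$. Given image $i$, this is a binomial event of probability at most $C/\sqrt n$, whatever the value of $F(b)$. Hence $\mathbb E\nu\le CM\sqrt n$, and (10) gives, for both sample sizes,
$$\mathbb E|\nabla\phi_j^0|\le CM/\sqrt n. \tag{12}$$

**Step 2: deleting one image.** In Steps 2–4, $D$ is the sample of all $N$ images, labeled so that $S_1<\dots<S_N$. For a central $j$ and $i\ne j$, let $h_j^{r,-i}$ and $\phi_j^{r,-i}$ be the quantities (1) computed from $D\setminus\{i\}$ at the same point $S_j$. We claim that, for $r\le3$,
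$$|h_j^{r,-i}-h_j^r|\le\delta_{ij}+\frac1N,\quad\text{where}\quad\sum_{i\ne j}\delta_{ij}\le C\omega\quad\text{and}\quad\mathbb E\sum_{i\ne j}\delta_{ij}\le C\mu. \tag{13}$$

Let $H^{-i}$ apply $H$ after deleting entry $i$ and closing the gap. Deletion merges two increments and shifts those beyond them, so
$$\big((H^{-i}-H)y\big)_j=\begin{cases}\sum_{v\ge i-j}(w_{v-1}-w_v)\nabla y_{j+v},&i>j,\\[2pt]\sum_{v<i-j}(w_{v+1}-w_v)\nabla y_{j+v},&i<j.\end{cases} \tag{14}$$
Summation by parts bounds this by $2\|y\|_\infty\sum_{|v|\ge|i-j|-1}|\nabla^2w_v|$. By (7), that is at most $C\omega^2\|y\|_\infty$, and its sum over $i$ is at most $C\omega\|y\|_\infty$.

Set $\delta_{ij}=|((H^{-i}-H)\phi^0)_j|$. Then $\delta_{ij}\le C\omega^2$ and $\sum_i\delta_{ij}\le C\omega$. Summing (14) directly, with (7) and (12), also gives $\mathbb E\sum_i\delta_{ij}\le CM/\sqrt n$. This proves the last two bounds in (13).

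For the first bound, use induction on $r$ and the decomposition
$$h^{r+1,-i}-h^{r+1}=H^{-i}(\phi^{r,-i}-\phi^r)+(H^{-i}-H)(\phi^r-\phi^0)+(H^{-i}-H)\phi^0 .$$
By (10) and the induction hypothesis, $|\phi^{r,-i}-\phi^r|\le C\omega^2$. By (10) and (11), $|\phi^r-\phi^0|\le C\omega$. The first two terms therefore total at most $C\omega^3\le1/N$.

**Step 3: a formula for the expected risk.** Let $A_j=\mathbb E\phi_j^2$. We show that, for $|j-k|\le W$,
$$\mathbb E[\rho\mid\hat\jmath=j]=\alpha'+\nabla A_j-(HA)_j+O(1/n). \tag{15}$$

By exchangeability, the left side is the expected average, over $i\le N$, of the loss of image $i$ when the method is calibrated on $D\setminus\{i\}$. The first threshold is then $S_{j'}$, with $j'=j+1$ for $i\le j$ and $j'=j$ for $i>j$. Put $a_{j'}=\alpha'-h_{j'}^3$.

For every $(s,a)$, we have $t_D(s,a+1/N)\le t_{D\setminus\{i\}}(s,a)\le t_D(s,a)$. Moreover, $\bar L_i^D(s,\cdot)$ is non-decreasing and $1/(2\mu)$-Lipschitz, since it averages a monotone $[0,1]$-valued function over a window of length $2\mu$. By (13), the loss of image $i$, averaged over $\zeta$, differs from $\bar L_i^D(S_{j'},a_{j'})$ by at most
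$$\bar L_i^D\big(S_{j'},a_{j'}+\tfrac2N\big)-\bar L_i^D\big(S_{j'},a_{j'}-\tfrac1N\big)+\frac{\delta_{ij'}}{2\mu}.$$
By (9) and (13), the sum of these errors over $i$ has expectation $O(1)$.

For the main terms, (9) and $\mathbb E\zeta=0$ give
$$\frac1N\sum_{i\le j}\bar L_i^D(S_{j+1},a_{j+1})=\phi_{j+1}^3,\qquad\frac1N\sum_{i>j}\bar L_i^D(S_j,a_j)=a_j-\phi_j^3+O(1/n).$$
Adding them, and using $h^3=H\phi^2$ and (11), proves (15).

**Step 4: the filter removes the bias.** Let $b_j(u)=N\binom n{j-1}u^{j-1}(1-u)^{N-j}$ be the density of $F(S_j)$. Put $G_j(u)=\mathbb E[\phi_j^2\mid F(S_j)=u]$, so that $A_j=\int b_jG_j$.

Given $F(S_j)=u$, the images below and above rank $j$ form two independent i.i.d. samples, drawn conditionally on $F(S)<u$ and on $F(S)>u$. Delete a uniformly chosen upper image. The result has the same law as the sample obtained by conditioning on $F(S_{j+1})=u$ and deleting a uniformly chosen lower image.

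Each deletion chooses among at least $cN$ images. By (10) and (13), it changes $\phi^2$ at the conditioning point by at most $C/n$ on average. Hence $|G_{j+1}-G_j|\le C/n$ almost everywhere.

If $\tilde b_j$ is the $\mathrm{Beta}(j,N-j)$ density, a direct computation gives
$$\nabla b_j(u)=\frac{N^2}{j(N-j)}\Big(u-\frac jN\Big)\tilde b_j(u).$$
This Beta law has mean $j/N$ and variance at most $1/n$. For central $j$, therefore,
$$\int|\nabla b_j|\le\frac C{\sqrt n},\qquad\int\Big|u-\frac kN\Big|\,|\nabla b_j(u)|\,du\le\frac Cn\Big(1+\frac{|j-k|}{\sqrt n}\Big). \tag{16}$$

Write
$$\nabla A_j=\int G_k\nabla b_j+\int(G_j-G_k)\nabla b_j+\int(G_{j+1}-G_j)\,b_{j+1}.$$
The last two terms are at most $\frac Cn(1+|j-k|/\sqrt n)$ in modulus. Since $0\le G_k\le1$ and $\omega\ge n^{-1/2}$, (7) yields
$$|\nabla A_k-(HA)_k|\le\frac Cn+\int|\mathcal E|,\qquad\text{where }\ \mathcal E=\nabla b_k-\sum_vw_v\nabla b_{k+v}.$$

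Fourier inversion for the binomial law gives
$$\mathcal E(u)=\frac N{2\pi}\int_{-\pi}^\pi(1-u+ue^{\mathrm i\xi})^n\,e^{-\mathrm i(k-1)\xi}\,(e^{-\mathrm i\xi}-1)\big(1-\hat w(\xi)\big)\,d\xi .$$
Let $r_0=\min\{\beta,1-\beta\}/2$. When $|u-k/N|\le r_0$, the first factor has modulus at most $e^{-cn\xi^2}$. Splitting the integral at $|\xi|=\omega$ and using (7)–(8), we get $|\mathcal E(u)|\le C(1/n+e^{-cx^2})$ for these $u$.

On the other hand, (7) and (16) give $\int|u-k/N|\,|\mathcal E(u)|\,du\le C/n$. For every $r\le r_0$, it follows that
$$\int|\mathcal E|\le Cr\big(1/n+e^{-cx^2}\big)+\frac C{nr}.$$
Choose $r=\min\{r_0,\ n^{-1/2}e^{cx^2/2}\}$. With (15), this shows that the method with $\hat\jmath=k$ satisfies
$$|\mathbb E\rho-\alpha'|\le\frac{C_1}n+\frac{C_1}{\sqrt n}\,e^{-c_3x^2} \tag{17}$$
for constants $C_1\ge1$ and $c_3>0$.

**Step 5: the fluctuation.** Let $f_1,\dots,f_m$ be i.i.d. random survival functions. Then
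$$\mathbb E\sup_t\Big|\frac1m\sum_if_i(t)-\mathbb Ef_1(t)\Big|^2\le\frac1m. \tag{18}$$
For indicators $\mathbf 1\{T_i>t\}$, this follows by integrating the Dvoretzky–Kiefer–Wolfowitz bound, which says that the supremum exceeds $y$ with probability at most $2e^{-2my^2}$ [19]. In general, draw $T_i$ with survival function $f_i$ and apply Jensen's inequality.

Return to the $n$ calibration images, and condition on $\hat\jmath$ and $\hat s$. Apply (18) separately to the images below and above $\hat s$. Their population weights are $F(\hat s)$ and $1-F(\hat s)$, and $\mathbb E(F(\hat s)-\hat\jmath/N)^2\le1/n$. Hence
$$\mathbb E\sup_t\Big|R(\hat s,t)-\frac1N\sum_{i\le n}L_i(\hat s,t)\Big|^2\le\frac Cn.$$

By (9), the empirical term at $\hat t$ is within $|h^3_{\hat\jmath}|+\mu+\varepsilon+1/N$ of $\alpha$. We have $|h^1_{\hat\jmath}|\le C\omega$, so (7) and (12) give $\mathbb E|h^1_{\hat\jmath}|\le C\mu$. Also, $|h^3-h^1|\le C\omega^2$ by (11). Therefore
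$$V\le C\omega\mu=C\,\frac{x\min\{x,M\}}n. \tag{19}$$

**Step 6: choice of parameters.** Take $C_0\ge4C_1$.

For Theorem 2, set $x^2=C_2\ell$ with $C_2\ge1$ and $c_3C_2\ge\frac12+\log(4C_1)$. Each term on the right of (17) is then at most $\varepsilon/4$. Since $\alpha'=\alpha-\varepsilon/2$, the method is $\varepsilon$-tight, and (19) gives the rate. The same procedure proves Theorem 3 when $\ell\le1/\eta$.

When $1/\eta<\ell$, use the random-rank variant with $x^2=C_3/\eta$. Averaging (15) over $\Lambda$ and using (8),
$$\mathbb E\rho-\alpha'=\sum_v(q-q*w)_v\nabla A_{k+v}+O(1/n)=O(1/n).$$
The variant is thus $\varepsilon$-tight if $C_0$ is large enough, and (19) gives $V\le C/(\eta n)$.

It remains to check efficiency. Given $\Lambda$, the variable $R^{\rm cnf}(\hat s)$ has law $\mathrm{Beta}(N-k-\Lambda,\,k+\Lambda)$. As $\mathbb E\Lambda=0$, its mean is $\lfloor N\beta\rfloor/N\le\beta$, and
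$$\mathbb E\big(R^{\rm cnf}(\hat s)-\beta\big)^2\le\frac{\beta(1-\beta)}n+\frac2{n^2}+\frac{\mathbb E\Lambda^2}{N^2}.$$
By (8), the last term is at most $C\eta/(C_3n)$. The variant is therefore $\eta$-efficient for large enough $C_3$ and $C_0$. $\square$

## Appendix C. Proofs of the Propositions

### A. Proposition 1

Let $S$ and $U$ be independent and uniform on $(0,1)$. Put $J=\min\{M,\lfloor\sqrt n\rfloor\}$ and $s_r=1-\beta+r/n$ for $1\le r\le J$. Take $L(s,t)=\mathbf 1\{T(s)>t\}$ with
$$T(s)=\frac{U+\#\{r:s_r>s\}}{J+1}.$$

The events $\{S_{(k-1)}<s_r\le S_{(k)}<s_r+1/n\}$ are disjoint, and each has probability at least $c/\sqrt n$. Indeed, exactly $k-1$ points fall below $s_r$ with probability at least $c/\sqrt n$. Given this, the next point falls within $1/n$ of $s_r$ with probability at least $c$.

On each of these events, SeqCRC outputs $\hat t=T_i(S_{(k-1)})$ for some $i$. This exceeds every possible value of $T_N(S_{(k)})$, so $\rho=0$. For any other values of $S_1,\dots,S_n$, monotonicity and Theorem 1 give $\mathbb E[\rho\mid S_1,\dots,S_n]\le\alpha$. Both bounds follow. $\square$

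### B. Proposition 2

Let $Z$ be uniform on $\{1,\dots,Q\}$ with $Q\ge n/\delta$, and let $U$ be an independent uniform variable on $(0,1)$. Set $L^{\rm cnf}(s)=(1-s)(1-N^{-Z})$. Then
$$\hat s=1-\frac{N\beta-1}{n-\sum_{i\le n}N^{-Z_i}}.$$
By uniqueness of finite base-$N$ expansions, $\hat s$ determines the multiset $\{Z_1,\dots,Z_n\}$. List its possible values as $s_1<\dots<s_J$, with corresponding multisets $D_1,\dots,D_J$.

Given $\tau\in\{0,\dots,Q-1\}^J$, take $L(s,t)=\mathbf 1\{T(s)>t\}$ with
$$T(s)=\frac{U+\tau_j\mathbf 1\{Z\notin D_j\}+Q(J-j)}{QJ}\qquad\text{for }s_j\le s<s_{j+1}.$$
Extend the first piece down to $0$ and the last piece up to $1$. This loss has the stated properties.

Draw the $\tau_j$ independently and uniformly. When the calibration multiset is $D_j$, none of the observed loss functions involves $\tau_j$, so $\hat t$ is independent of $\tau_j$. Conditionally on $Z_N\notin D_j$, the risk at $(s_j,\hat t)$ is $0$ or $1$ unless
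$$QJ\hat t-Q(J-j)\in(\tau_j,\tau_j+1).$$
This exceptional event has probability at most $1/Q\le\delta$. Outside it, $\rho\notin(\delta,1-\delta)$, because $\mathbb P(Z_N\in D_j)\le n/Q\le\delta$. The claim holds on average over $\tau$, and hence for some fixed $\tau$. $\square$
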